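# Approximation analysis for two-layer neural networks on harmonic functions with and without weight bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether two-layer networks need fewer neurons when the target solves Laplace's equation. For harmonic functions of Sobolev smoothness $r$ on the $d$-dimensional ball, $m$ harmonic polynomials give an $L^2$ error of order $m^{-r/(d-1)}$. We prove that ReLU$^k$ networks of width $m$, with arbitrary weights, cannot improve the generic Sobolev rate $m^{-r/d}$ by more than a logarithmic factor. The same holds for every standard activation when the weights are polynomially bounded. Without weight bounds, smooth activations recover the exponent $r/(d-1)$. For sums of $m$ arbitrary ridge functions, we obtain the exact order $m^{-r/(d-2)}$ in every dimension $d\ge3$, which settles the higher-dimensional form of a problem that Oskolkov treated in the plane.

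## 1 Introduction

Two-layer networks are the basic trial functions in the theory of neural solvers for partial differential equations (PDEs), including physics-informed networks (Raissi et al., 2019) and the deep Ritz method (E and Yu, 2018). Their error analysis commonly treats the solution as an arbitrary member of a smoothness class. On the unit ball of $H^r$, width $m$ gives the $L^2$ error $O(m^{-r/d})$ for smooth activations (Mhaskar, 1996), and for ReLU$^k$ when $r\le k+(d+1)/2$ (Petrushev, 1998; Mao et al., 2024). If each neuron may choose its own activation, the network is a sum of ridge functions and the exact order is $m^{-r/(d-1)}$ (Maiorov, 1999; see also Geuchen et al., 2024).

A solution of a PDE, however, has more structure than its smoothness. A harmonic function is determined by its boundary values, so at resolution $1/n$ it has about $n^{d-1}$ degrees of freedom instead of $n^d$. Harmonic polynomials exploit this reduction. Adaptive wavelets also exploit it, although they are not tailored to the equation (Dahlke and DeVore, 1997). The question is whether two-layer networks can do the same.

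The closest earlier work is due to Oskolkov (2007). He showed that in the disc, $m$ freely chosen ridge functions approximate a harmonic function nearly as well as polynomials of degree $m^2$. His construction lets the directions coalesce, which makes the weights unbounded. Coalescing plane waves are also known to produce harmonic polynomials (Moiola et al., 2011), and plane waves of a fixed wavenumber need exponentially large coefficients to represent evanescent Helmholtz modes (Parolin et al., 2023). More recently, E and Wojtowytsch (2020) and Wojtowytsch (2026) studied the Barron regularity of harmonic functions with Barron boundary data.

We have found no counterpart of Oskolkov's theorem for $d\ge3$, and no result that determines the rate for ReLU$^k$ or for bounded weights. The usual entropy and VC-dimension arguments cannot decide the latter questions. They see only the $n^{d-1}$ degrees of freedom of the targets, and so they leave open every exponent between $r/d$ and $r/(d-1)$.

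### 1.1 Our contributions

Table 1 lists the exponent $\alpha$ in the worst-case $L^2$ error $m^{-\alpha}$, up to logarithmic factors.

| Network | All of $H^r$ (known) | Harmonic, polynomial weights | Harmonic, arbitrary weights |
|---|---|---|---|
| ReLU$^k$, $r\le k+\frac{d+1}2$ | $r/d$ | at most $r/d$ | $r/d$ |
| tanh | $r/d$ | at most $r/d$ | $r/(d-1)$ |
| Ridge sums, $d\ge3$ | $r/(d-1)$ | at most $r/(d-1)$ | $r/(d-2)$ |

*Table 1. Approximation exponents.*

Firstly, we prove that harmonicity gives no gain in the exponent when the weights are polynomially bounded (Theorem 3.3). The proof constructs an analytic disc whose center records the target, while a typical boundary point of the disc depends on only a small fraction of the neurons. An auxiliary polynomial then rules out such discs. This yields a lower bound that exceeds the metric entropy of the class by a power.

Secondly, we remove the weight assumption for ReLU$^k$, by showing that large weights can be eliminated in a weak norm (Lemma 2.4).

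Finally, we determine the gain that arbitrary weights allow for smooth activations (Theorem 4.1) and for ridge sums (Theorem 4.3). The second result has no logarithmic loss.

### 1.2 Organization of the paper

Section 2 introduces the models and the tools. Section 3 proves the lower bounds for bounded weights and for ReLU$^k$. Section 4 treats arbitrary weights, and Section 5 discusses limitations. Two technical proofs are given in Appendix A.

## 2 Preliminaries

### 2.1 Notations

Let $d\ge2$, and let $\mathbb B$ and $\mathbb S$ be the unit ball and sphere of $\mathbb R^d$. On these sets, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the uniform probability measure. The Euclidean norm is $|\cdot|$. We write $x=(x',x_d)=(x_1,x'',x_d)$ and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. Positive constants $c,C$ may depend on $d$, the Sobolev orders and the activation.

A *bump* is a nonzero, compactly supported smooth function with $\|\partial^\alpha f\|_\infty\le C^{|\alpha|+1}(\alpha!)^2$. If $f$ is supported in a fixed interval and $\|f^{(j)}\|_\infty\le C^{j+1}(j!)^2\Lambda^j$ for all $j$, then repeated integration by parts gives

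$$|\hat f(\xi)|\le C\exp\big(-c\sqrt{|\xi|/\Lambda}\big).\tag{2.1}$$

### 2.2 Problem and network models

Fix a real $r>0$ and an integer $s$ with $0\le s<r$. For a set $\mathcal A$ of functions on $\mathbb B$, define

$$\mathcal U^r=\{u:\Delta u=0\text{ in }\mathbb B,\ \|u\|_{H^r(\mathbb B)}\le1\},\qquad E_s(\mathcal A)=\sup_{u\in\mathcal U^r}\inf_{N\in\mathcal A}\|u-N\|_{H^s(\mathbb B)}.$$

We consider the two classes

$$\Sigma^\sigma_m(B)=\Big\{\sum_{i=1}^ma_i\sigma(\omega_i\cdot x+b_i):|a_i|,|\omega_i|,|b_i|\le B\Big\},$$

$$\mathcal R_m(B)=\Big\{\sum_{i=1}^mg_i(w_i\cdot x):w_i\in\mathbb S,\ |g_i|\le B\Big\}.$$

The *profiles* $g_i$ are measurable functions on $[-1,1]$. When $B=\infty$, we only require each term to be square integrable. An activation is *admissible* if it is locally Lipschitz and its derivative grows at most polynomially. Examples are ReLU$^k$, defined by $\sigma(z)=\max(0,z)^k$ for an integer $k\ge1$, as well as tanh, softplus, GELU and sine.

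### 2.3 Ridge decomposition

We use standard facts on spherical harmonics from Dai and Xu (2013). Let $\mathcal Y_j$ be the spherical harmonics of degree $j$. Let $\mathcal V_j=\mathcal Y_j\oplus\mathcal Y_{j-2}\oplus\cdots$ be the homogeneous polynomials of degree $j$ restricted to $\mathbb S$, with dimension $D_j$ and reproducing kernel $K_j$. Let $\mathcal O_j$ be the polynomials of degree $j$ that are orthogonal on $\mathbb B$ to all polynomials of lower degree. Finally, let $G_j$ be the orthonormal polynomials for the probability density $\varrho(b)\propto(1-b^2)^{(d-1)/2}$.

**Lemma 2.1** (Petrushev, 1998). *The functions $G_j(w\cdot x)$, $w\in\mathbb S$, belong to $\mathcal O_j$ and span it. Moreover, $\langle G_j(w\cdot x),G_j(\tilde w\cdot x)\rangle=K_j(w,\tilde w)/D_j$.*

Thus $G_j(w\cdot x)\mapsto D_j^{-1/2}K_j(w,\cdot)$ extends to an isometry $\mathcal J_j$ of $\mathcal O_j$ onto $\mathcal V_j$, and

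$$\langle g(w\cdot x),P\rangle=D_j^{-1/2}\langle g,G_j\rangle_\varrho\,(\mathcal J_jP)(w),\qquad P\in\mathcal O_j.\tag{2.2}$$

Homogeneous harmonic polynomials of degree $j$ lie in $\mathcal O_j$. The map $\mathcal J_j$ sends them onto $\mathcal Y_j$, because it commutes with $O(d)$ and the $\mathcal Y_l$ are inequivalent irreducible representations.

In particular, the truncation $u_{\le n}$ of the homogeneous expansion of a harmonic function is its best polynomial approximation of degree $n$. Jackson's inequality gives

$$\|u-u_{\le n}\|\le Cn^{-r},\qquad u\in\mathcal U^r.\tag{2.3}$$

### 2.4 Auxiliary lemmas

**Lemma 2.2.** *Let $f_1,\dots,f_M$ be real polynomials of degree at most $q$ in $K\le M$ variables, with $K\log(8eqM/K)<M/8$. There is $y\in\{\pm1\}^M$ such that, at every point, $y_if_i\le0$ for at least $M/4$ indices.*

*Proof.* There are at most $(8eqM/K)^K$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). By Hoeffding's inequality, a uniform $y$ agrees with a given pattern in more than $3M/4$ places with probability at most $e^{-M/8}$. A union bound completes the proof. ∎

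The next lemma combines an auxiliary polynomial with the Schwarz lemma, a technique from transcendence theory (Waldschmidt, 1979). Its use below resembles the method of multiplicities for Kakeya sets (Dvir et al., 2013).

**Lemma 2.3.** *Let $\mathcal S\subset\mathbb C^M$ be a finite subset of $\{|z|\le R\}$, where $R\ge1$. Let $\ell:\mathcal S\to(0,\infty)$ satisfy $\sum_{a\in\mathcal S}e^{-\ell(a)}<1$. There are a polynomial $P$, an integer $q\ge1$ and a unit vector $y$ such that $|P(y)|=1$ and*

$$\frac1q\log|P(z)|\le\log(2\rho)+\frac{\ell(a)}M\log(8R)\tag{2.4}$$

*whenever $a\in\mathcal S$, $\rho\ge1/8$ and $|z-a|\le\rho$.*

*Proof.* Put $\nu_a=e^{-\ell(a)/M}$. As $q\to\infty$, vanishing to order $\lceil q\nu_a\rceil$ at every $a$ imposes $(1+o(1))q^M\sum_a\nu_a^M/M!$ linear conditions. For large $q$, this is less than $\binom{q+M}M$. Hence some nonzero $P$ of degree at most $q$ satisfies all the conditions.

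Normalize $P$ so that its maximum modulus on the unit ball is $1$, attained at a unit vector $y$. The maximum principle on complex lines through $0$ gives $|P(z)|\le\max(1,|z|)^q$. This proves (2.4) if $\rho\ge R$.

If $\rho<R$, apply the Schwarz lemma on the complex line through $a$ and $z$. It gives $|P(z)|\le(2R)^q(\rho/R)^{q\nu_a}$, that is,

$$\tfrac1q\log|P(z)|\le\log(2\rho)+(1-\nu_a)\log(R/\rho).$$

It remains to use $1-\nu_a\le\ell(a)/M$. ∎

The following lemma is proved in Appendix A.1.

**Lemma 2.4.** *Let $\sigma=\mathrm{ReLU}^k$. There are integers $C,J$, depending only on $d$ and $k$, with the following property. If $0<\delta<1/4$, $N\in\Sigma_m^\sigma(\infty)$ and $\|N\|\le1$, then some $N'\in\Sigma_{Cm}^\sigma((m/\delta)^C)$ satisfies*

$$\Big|\int(N-N')\phi\Big|\le\delta\|\phi\|_{C^J}$$

*for every smooth $\phi$ supported in $(1-2\delta)\mathbb B$.*

## 3 Analysis for bounded weights and ReLU$^k$

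Given $m\ge1$, $B\ge3$ and $d_*\in\{d-1,d\}$, set

$$L=C_0\log^2(mB),\qquad n=m^{1/d_*}L^7,\qquad Q=nB.\tag{3.1}$$

We use two large constants. An integer $A\ge3$ is chosen first, and $C_0$ is chosen last. No other constant in the argument depends on $C_0$.

Note that $m\le Q^d$, and that $\log Q/\sqrt L\to0$ as $C_0\to\infty$, uniformly in $m$ and $B$. We call a quantity *negligible* if it is at most $Q^Ce^{-c\sqrt L}$. Such a quantity tends to zero as $C_0\to\infty$, even after multiplication by a fixed power of $Q$.

We work on the dilated ball $\Omega=n(\mathbb B+e_d)$ and transport functions by $f^\sharp(x)=n^{-d/2}f(x/n-e_d)$. The lower boundary of $\Omega$ is the graph of $\gamma(x')=n-\sqrt{n^2-|x'|^2}$. Define

$$\mathcal P=\Big\{(p',\gamma(p')):p'\in A\mathbb Z^{d-1},\ |p'|\le\frac n{16L}\Big\},\qquad M=|\mathcal P|,\qquad T=\Big\lfloor\frac n{64AL^2}\Big\rfloor.$$

For fixed $A$, we have $M=\Theta((n/L)^{d-1})$ and $T=\Theta(n/L^2)$.

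### 3.1 Test functions

Fix a bump $\beta\ge0$ supported in $[1,2]$. Fix a bump $\kappa$ supported in the unit ball of $\mathbb R^{d-2}$ with $\hat\kappa\ge0$; for $d=2$, put $\kappa=1$. For $t\in\mathbb Z$, define

$$\psi_t(x)=\kappa(x'')\int\beta(\tau)e^{i\tau x_1}\beta(\tau x_d-At)\,d\tau,\qquad \mathcal M_tf=\Big(\int_{\mathbb R^d}f(x)\psi_t(x-p)\,dx\Big)_{p\in\mathcal P}.$$

The functions $\psi_t$ are Schwartz, and

$$\hat\psi_t(\xi)=e^{-iAt\xi_d/\xi_1}\hat\psi_0(\xi),\qquad\hat\psi_0(\xi)=2\pi\hat\kappa(\xi'')\frac{\beta(\xi_1)}{\xi_1}\hat\beta(\xi_d/\xi_1).\tag{3.2}$$

By (2.1), $|\hat\psi_0(\xi)|\le Ce^{-c\sqrt{|\xi|}}$. The next lemma, proved in Appendix A.2, says that $\psi_t(\cdot-p)$ moves into $\Omega$ as $t$ increases and that these functions satisfy a Bessel inequality.

**Lemma 3.1.** *For large $C_0$, the following statements hold.*

*(a) For $0\le t\le T$ and $p\in\mathcal P$, the $L^1$ and $L^2$ norms of $\psi_t(\cdot-p)$ outside $\{x:\operatorname{dist}(x,\Omega^c)\ge(At+1)/8\}$ are negligible.*

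*(b) For every fixed integer $j\ge0$ and every $f\in H^j(\mathbb R^d)$,*

$$\sum_{t=0}^T|\mathcal M_tf|^2\le C_j\|\partial_1^jf\|_{L^2(\mathbb R^d)}^2,$$

*where $C_j$ is independent of $A$.*

On a ridge function, this motion only changes a phase. To see this, extend a bounded profile $g$ with period $2$, and let $g_j$ be its Fourier coefficients. For $g_w(z)=g(w\cdot z)$, we have

$$(\mathcal M_tg_w^\sharp)_p=n^{-d/2}\sum_{j\in\mathbb Z}g_j\,e^{i\pi jw\cdot(p/n-e_d)}\,\hat\psi_t(-\pi jw/n).\tag{3.3}$$

The ratio $\xi_d/\xi_1$ is constant on the line $\mathbb Rw$. Therefore (3.2) gives

$$\mathcal M_tg_w^\sharp=e^{-it\vartheta(w)}\mathcal M_0g_w^\sharp,\qquad\vartheta(w)=Aw_d/w_1\in\mathbb R.\tag{3.4}$$

If $w_1=0$, both sides vanish and we set $\vartheta(w)=0$.

### 3.2 Harmonic targets

Let

$$v(x)=c_0(-\partial_d)^{d+1}\frac{x_d+1}{|x+e_d|^d},\qquad c_0>0.$$

This derivative of the Poisson kernel is harmonic away from $-e_d$. For $x_d\ge0$, its Fourier transform in $x'$ is a positive multiple of $|\xi'|^{d+1}e^{-|\xi'|(x_d+1)}$. The Fourier transform of $\psi_0$ in $x'$ is also nonnegative. Hence $\int v\psi_0>0$, and we choose $c_0$ so that this integral equals $1$.

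For $y\in\mathbb C^M$, put

$$u_y=\mathbf 1_\Omega\sum_{p\in\mathcal P}y_pv(\cdot-p),$$

and define $U_y$ on $\mathbb B$ by $U_y^\sharp=u_y$.

**Lemma 3.2.** *The function $U_y$ is harmonic and $\|U_y\|_{H^a(\mathbb B)}\le C_an^a|y|$ for all $a\ge0$. If $A$ and then $C_0$ are large, every unit vector $y$ satisfies*

$$|\mathcal M_0u_y-y|^2+\sum_{t=1}^T|\mathcal M_tu_y|^2\le16^{-2}.\tag{3.5}$$

*Proof.* The constants $C$ in this proof are independent of $A$. Each pole $p-e_d$ has distance at least $1/2$ from $\Omega$. By homogeneity,

$$|\partial^\alpha v(x-p)|\le C_\alpha(1+|x-p|)^{-2d},\qquad x\in\Omega.\tag{3.6}$$

Since $\sum_p(1+|x-p|)^{-2d}\le C$, the Cauchy–Schwarz inequality gives

$$|\partial^\alpha u_y(x)|^2\le C_\alpha\sum_p|y_p|^2(1+|x-p|)^{-2d},\qquad x\in\Omega.$$

Integration, rescaling and interpolation prove the Sobolev bound.

Now let $|y|=1$. The same estimate bounds the integral of $|u_y|^2$ over $\{\operatorname{dist}(x,\Omega^c)\ge A/8\}$ by $CA^{-d}$. By Lemma 3.1, the sum over $t\ge1$ in (3.5) is at most $CA^{-d}$ plus a negligible term.

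The matrix of $y\mapsto\mathcal M_0u_y$ has entries $\int_\Omega v(x-p)\psi_0(x-q)\,dx$. Its diagonal entries differ negligibly from $1$, by Lemma 3.1(a) and because $v$ is bounded on the support of $\psi_0$. Its other entries are at most $C|p-q|^{-2d}$ by (3.6), so their row and column sums are at most $CA^{-2d}$. This proves (3.5). ∎

### 3.3 Main result of the lower bound analysis

**Theorem 3.3.** *Let $d\ge2$, $m\ge1$ and $B\ge3$.*

*(a) For every admissible $\sigma$,*

$$E_s(\Sigma^\sigma_m(B))\ge c\big[m^{1/d}\log^{14}(mB)\big]^{-(r-s)}.$$

*(b) For ridge sums,*

$$E_s(\mathcal R_m(B))\ge c\big[m^{1/(d-1)}\log^{14}(mB)\big]^{-(r-s)}.$$

*(c) For $\sigma=\mathrm{ReLU}^k$,*

$$E_s(\Sigma^\sigma_m(\infty))\ge c\big[m^{1/d}\log^{14}(3m)\big]^{-(r-s)}.$$

*Proof.* Use (3.1) with $d_*=d$ in (a) and (c), and with $d_*=d-1$ in (b). In (c), put $B=3$ in (3.1). Fix $A$ as in Lemma 3.2. Suppose that $E_s<\epsilon n^{s-r}$, where $\epsilon\in(0,1)$ is a small constant. We derive a contradiction for large $C_0$.

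*Step 1: networks with prescribed measurements.* Let $y\in\mathbb C^M$ be a unit vector. Divide the real and imaginary parts of $U_y$ by $Cn^r$ and approximate each of them. This gives a complex combination $N$ of $2m$ neurons with

$$\|N-U_y\|_{H^s(\mathbb B)}\le C\epsilon n^s.$$

Extend $N-U_y$ to $\mathbb R^d$ with comparable $H^s$ norm, and let $e$ be the transported extension. Then $N^\sharp=u_y+e$ on $\Omega$, and

$$\|\partial_1^se\|_{L^2}\le C\epsilon,\qquad\|e\|_{L^2}\le Cn^s.$$

Let $0\le\zeta\le1$ be a smooth cutoff whose derivatives are bounded independently of $n$. We require $\zeta=1$ where $\operatorname{dist}(x,\Omega^c)\ge1/8$, and $\zeta=0$ where this distance is at most $1/16$.

In (a) and (b), put $N'=N$. In (c), we have $\|N\|\le Cn^s$, and we obtain $N'$ by applying Lemma 2.4 to the normalized real and imaginary parts of $N$. For $0\le t\le T$, the functions $\zeta\psi_t(\cdot-p)$, transported back to $\mathbb B$, have $C^J$ norms at most $n^C$. Hence we may take $\delta$ to be a fixed negative power of $n$ such that every entry of $\mathcal M_t(\zeta(N-N')^\sharp)$ is at most $n^{-d}$.

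In all three cases,

$$N'(z)=\sum_{i=1}^{m'}c_ig_i(w_i\cdot z),\qquad m'=O(m),\quad|c_i|\le Q^C,\quad g_i\in\mathcal G,$$

where $m'$ and the set $\mathcal G$ do not depend on $y$. In (b), $\mathcal G$ consists of all profiles bounded by $B$. In (a) and (c), it consists of the profiles $b\mapsto\sigma(\omega b+b_0)$ with $|\omega|,|b_0|\le Q^C$.

Extend the profiles periodically, so that $|N'^\sharp|\le Q^C$ on $\mathbb R^d$, and put $f_t=\mathcal M_tN'^\sharp$. For $0\le t\le T$, Lemma 3.1(a) shows that multiplying $N'^\sharp$, $u_y$ or $e$ by $\zeta$ changes its measurement negligibly. Thus every entry of $f_t-\mathcal M_tu_y-\mathcal M_te$ is at most $2n^{-d}$, and there are at most $n^d$ entries in total. By (3.5) and Lemma 3.1(b), small $\epsilon$ and large $C_0$ give

$$|f_0-y|^2+\sum_{t=1}^T|f_t|^2\le8^{-2}.\tag{3.7}$$

On the other hand, (3.4) gives, for every $t\in\mathbb Z$,

$$f_t=\sum_{j=1}^{m'}e^{-it\vartheta_j}V_j,\qquad\vartheta_j=\vartheta(w_j),\quad V_j=c_j\mathcal M_0(g_j)_{w_j}^\sharp.\tag{3.8}$$

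*Step 2: choice of the target.* Consider the set of all vectors $\lambda V_j$ with $|\lambda|\le2T+1$, as $c_j$, $g_j$ and $w_j$ range over their allowed values. This set has radius at most $Q^C$. We claim that it has a $1/(16m')$-net of cardinality $e^h$, where

$$h\le C\log Q\ \text{ in (a) and (c)},\qquad h\le CnL\log Q\ \text{ in (b)}.$$

Indeed, (3.3) is $Q^C$-Lipschitz in $w$, and in $g$ for the supremum norm. In (a) and (c), admissibility makes $g$ a $Q^C$-Lipschitz function of two parameters. In (b), the terms with $|j|>nL$ in (3.3) are negligible, which leaves $O(nL)$ parameters bounded by $B$. Discretizing the parameters proves the claim.

Let $\mathcal S$ be the set of sums of at most $m'$ net points, including the empty sum. Its radius is at most $R=Q^C$. Put $\ell(a)=1+j(h+1)$, where $j$ is the least number of net points with sum $a$. Then

$$\sum_{a\in\mathcal S}e^{-\ell(a)}\le\sum_{j\ge0}e^{-1-j}<1.$$

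Take $P$, $q$ and $y$ from Lemma 2.3, and apply Step 1 to this $y$.

*Step 3: an analytic disc.* Let $\chi$ be an even bump supported in $[-1,1]$, with $0\le\chi\le1$ and $\chi(0)=1$. Define

$$F(z)=y+\sum_{t=1}^T\chi(t/T)f_{-t}z^t,\qquad\mathcal D(\theta)=\sum_{|t|\le T}\chi(t/T)e^{it\theta}.$$

Then $F(0)=y$, and (3.8) gives

$$F(e^{-i\theta})=\sum_{j=1}^{m'}\mathcal D(\theta-\vartheta_j)V_j-\mathcal E(\theta),\qquad\mathcal E(\theta)=f_0-y+\sum_{t=1}^T\chi(t/T)f_te^{it\theta}.$$

By (3.7) and Parseval's identity, the mean of $|\mathcal E|$ over the circle is at most $1/8$.

Let $I(\theta)$ be the set of indices $j$ with $\operatorname{dist}(\theta-\vartheta_j,2\pi\mathbb Z)\le L/T$. The mean of $|I(\theta)|$ is at most $m'L/T$. By Poisson summation and (2.1), the terms with $j\notin I(\theta)$ are negligible. Consequently, $F(e^{-i\theta})$ lies within $\rho(\theta)=1/8+|\mathcal E(\theta)|$ of a sum of $|I(\theta)|$ net points. Hence (2.4) gives

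$$\frac1q\log|P(F(e^{-i\theta}))|\le\log(2\rho(\theta))+\frac{1+(h+1)|I(\theta)|}M\log(8R).$$

Since $P\circ F$ is a polynomial, the mean of the left side is at least $q^{-1}\log|P(y)|=0$. By concavity, the mean of $\log(2\rho)$ is at most $-\log2$. Therefore

$$\log2\le\frac{\log(8R)}M+\frac{(h+1)\log(8R)\,m'L}{MT}.$$

For large $C_0$, we have $\log(8R)\le L$ and $(h+1)\log(8R)\le n^{d-d_*}L^2$. We also have $M\ge cL^6$ and $MT\ge cn^dL^{-d-1}$. By (3.1), it follows that

$$\log2\le CL^{-5}+CL^{d+4-7d_*}\le C/L.$$

This is false for large $C_0$. Hence $E_s\ge\epsilon n^{s-r}$, which proves the theorem. ∎

For $s=0$ and $r\le k+(d+1)/2$, part (c) matches the upper bound $Cm^{-r/d}$ for the whole Sobolev ball, up to logarithms. Part (a) shows that improving the exponent by any fixed amount requires weights of size $\exp(m^c)$. Part (b), with $d=2$, shows that Oskolkov's gain also requires such weights.

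The theorem applies to the output of any training algorithm. In particular, the physics-informed loss $\|\Delta N\|_{L^2(\mathbb B)}^2+\|N-u\|_{H^{3/2}(\mathbb S)}^2$ is equivalent to $\|N-u\|_{H^2(\mathbb B)}^2$, so the case $s=2$ bounds its worst-case minimum from below.

## 4 Analysis for arbitrary weights

### 4.1 Smooth activations

The upper bound below combines the coalescing neurons of Mhaskar (1996) with directions on a sphere, as for the plane waves of Moiola et al. (2011). The lower bound adapts the lattice argument of Maiorov and Meir (2000).

**Theorem 4.1.** *Let $d\ge2$. If $\sigma\in C^\infty(\mathbb R)$ is not a polynomial, then*

$$E_0(\Sigma_m^\sigma(\infty))\le Cm^{-r/(d-1)}.$$

*For $\sigma=\tanh$, we also have $E_0(\Sigma_m^\sigma(\infty))\ge c\,(m\log(2m))^{-r/(d-1)}$.*

*Proof.* There is a point $b$ at which no derivative of $\sigma$ vanishes (Pinkus, 1999). Choose a cubature rule $(\lambda_i,w_i)$ on $\mathbb S$ with $O(n^{d-1})$ nodes that is exact in degree $2n$. Let $Y$ be a homogeneous harmonic polynomial of degree $j\le n$. It is orthogonal on $\mathbb S$ to all lower degrees, so Taylor's formula gives

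$$\lim_{\delta\to0}\delta^{-j}\sum_i\lambda_iY(w_i)\sigma(b+\delta w_i\cdot x)=\frac{\sigma^{(j)}(b)}{j!}\int_{\mathbb S}Y(w)(w\cdot x)^j\,dw,$$

uniformly on $\mathbb B$. By the Funk–Hecke formula, the limit is a nonzero multiple of $Y(x)$. The same neurons serve all $j\le n$. Thus $u_{\le n}$ is a limit of networks of width $O(n^{d-1})$, and (2.3) proves the upper bound.

For the lower bound, use the nodes $\mathcal P$ and the functions $u_y$ of Section 3 with $L=1$, a free large parameter $n$, and $y\in\{\pm1\}^M$. The proofs of (3.6) and of $\|U_y\|_{H^r}\le Cn^r\sqrt M$ are unchanged.

Put $\bar p=(p',\lceil p_d\rceil+1)\in\mathbb Z^d$. The function $v$ is positive on the segment from $e_d$ to $2e_d$. By (3.6), for large $A$ we therefore have

$$y_pu_y(\bar p+z)\ge c\qquad\text{for all }p\in\mathcal P,\ |z|\le c.$$

Consider a tanh network $N$ on $\Omega$, and absorb the shift $z$ into its biases. The value $N(\bar p+z)$ is a rational function of the $(d+2)m$ variables $a_i$, $e^{2b_i}$ and $e^{2\omega_{i,1}},\dots,e^{2\omega_{i,d}}$. Its denominator is positive and its numerator has degree $O(mn)$.

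Since $M=\Theta(n^{d-1})$, Lemma 2.2 applies with $n=C(m\log(2m))^{1/(d-1)}$. It gives $y$ such that $\sum_p|(u_y-N)(\bar p+z)|^2\ge cM$ for all $N$ and all $|z|\le c$. Integrating over $z$ and dividing by $\|U_y\|_{H^r}^2$ proves the claim. ∎

### 4.2 Ridge sums

Oskolkov (2007) reduced the planar problem to quadrature with coalescing nodes. We use the same reduction, with directions on small spheres around the $d$ coordinate poles. A single pole handles harmonics of large angular degree about its axis, and an averaging identity shows that the $d$ poles together handle all harmonics.

**Lemma 4.2.** *Let $d\ge3$ and let $n,K\ge1$ be integers. There is a set $X\subset\mathbb S$ with $|X|\le CKn^{d-2}$ such that every harmonic polynomial $u$ of degree at most $n$ lies within $5(5/7)^K\|u\|$ of a sum of ridge polynomials with directions in $X$.*

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathcal V_j$ onto $\mathcal Y_j$. The orthogonal complement of $\operatorname{span}\{K_j(w,\cdot):w\in X\}$ consists of the elements of $\mathcal V_j$ that vanish on $X$. By Lemma 2.1 and the orthogonality of different degrees, it suffices to prove

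$$\|\Pi q\|\le5(5/7)^K\|q\|\qquad\text{if }j\le n,\ q\in\mathcal V_j,\ q|_X=0.\tag{4.1}$$

*Step 1: one pole.* Write $w=(w',t)$ and expand

$$q(w)=\sum_{l=0}^j\sum_YY(w')Q_Y(t),\qquad\deg Q_Y\le\nu:=j-l.$$

Here $Y$ runs over an orthonormal basis of homogeneous harmonics of degree $l$ in $d-1$ variables. The terms are orthogonal on $\mathbb S$. Up to a common constant, the norm of a term is the norm of $Q_Y$ for the weight $(1-t^2)^\alpha$, where $\alpha=l+(d-3)/2$. The projection $\Pi$ keeps the component of $Q_Y$ along the orthogonal polynomial of degree $\nu$.

Let $P_{\nu,\alpha}$ be the monic orthogonal polynomial for this weight, and let $h(\nu,\alpha)$ be its squared norm. We have $P_{\nu,\alpha}'=\nu P_{\nu-1,\alpha+1}$ and

$$\big((1-t^2)^{\alpha+1}P_{\nu,\alpha}'\big)'=-\nu(\nu+2\alpha+1)(1-t^2)^\alpha P_{\nu,\alpha}.$$

Integration by parts gives $h(\nu,\alpha)/h(\nu-1,\alpha+1)=\nu/(\nu+2\alpha+1)$.

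Suppose that $q\in|w'|^{2K}\mathcal V_{j-2K}$. Then each $Q_Y$ is divisible by $(1-t^2)^K$. If $Q_Y\ne0$ has coefficient $a$ at $t^\nu$, its squared norm is at least $a^2h(\nu-2K,\alpha+2K)$. Its projection has squared norm $a^2h(\nu,\alpha)$. The fraction of the squared norm retained by $\Pi$ is therefore at most

$$\prod_{i=0}^{2K-1}\frac{j-l-i}{j+l+d-2+i}\le\Big(\frac{j-l}{j+l}\Big)^{2K}.$$

Let $\Pi_i$ project onto the part of $\mathcal Y_j$ with $l\ge j/6$ in the expansion about the axis $e_i$. We have shown that $\|\Pi_dq\|\le(5/7)^K\|q\|$.

*Step 2: the directions.* By continuity in finite dimensions, there are distinct small $\delta_1,\dots,\delta_K>0$ such that, for all $j\le n$,

$$\|\Pi_dq\|\le2(5/7)^K\|q\|\qquad\text{for }q\in\prod_{a=1}^K\big(|w'|^2-\delta_a|w|^2\big)\,\mathcal V_{j-2K}.\tag{4.2}$$

For $j<2K$, this space is understood to be zero.

Each latitude $\{w\in\mathbb S:w_d=\sqrt{1-\delta_a}\}$ is a sphere of dimension $d-2$. Choose $O(n^{d-2})$ points on it that determine the restrictions of polynomials of degree at most $n$. If $q\in\mathcal V_j$ vanishes at these points, homogeneity makes it vanish on the cone $|w'|^2=\delta_a|w|^2$.

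Divide $q$ by $|w'|^2-\delta_a|w|^2$ as a polynomial in $w_d$. The remainder has degree at most one in $w_d$ and has two roots for every $w'\ne0$, so it is zero. Repeating the argument for all $a$ places $q$ in the space in (4.2).

Let $X$ be the union of these point sets over all $d$ axes. Then $|X|\le CKn^{d-2}$, and $q|_X=0$ implies $\|\Pi_iq\|\le2(5/7)^K\|q\|$ for every $i$.

*Step 3: combining the poles.* We may assume $j\ge1$. The operator

$$\Lambda=-\sum_{a<b}(w_a\partial_b-w_b\partial_a)^2$$

equals $\lambda=j(j+d-2)$ on $\mathcal Y_j$. Let $\Lambda_i$ be the same sum over the pairs that do not contain $i$. Its eigenvalue on the part of angular degree $l$ about $e_i$ is $l(l+d-3)\le\lambda l/j$. Hence $\Lambda_i\le\lambda(\frac16I+\Pi_i)$ on $\mathcal Y_j$.

Since $\sum_i\Lambda_i=(d-2)\Lambda$ and $(d-2)/d\ge1/3$, we obtain $\frac1d\sum_i\Pi_i\ge\frac16I$ on $\mathcal Y_j$. Thus

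$$\|\Pi q\|^2\le6\max_i\|\Pi_iq\|^2\le24\,(5/7)^{2K}\|q\|^2,$$

which proves (4.1). ∎

**Theorem 4.3.** *For every $d\ge3$ and $r>0$,*

$$cm^{-r/(d-2)}\le E_0(\mathcal R_m(\infty))\le Cm^{-r/(d-2)}.$$

*Proof.* Let $u\in\mathcal U^r$ and $b\in\mathbb N$. Split $u_{\le2^b}$ into the block $u_{\le1}$, indexed by $a=0$, and the blocks $u_{\le2^a}-u_{\le2^{a-1}}$ for $1\le a\le b$. By (2.3), block $a$ has norm at most $C2^{-ar}$.

Apply Lemma 4.2 to block $a$ with $K=O(1+b-a)$, chosen so that $(5/7)^K\le2^{-(r+1)(b-a)}$. Including the truncation, the total error is at most

$$C2^{-br}+C\sum_{a=0}^b2^{-ar-(r+1)(b-a)}\le C2^{-br}.$$

The number of directions is at most $C\sum_{a=0}^b(1+b-a)2^{a(d-2)}\le C2^{b(d-2)}$. This proves the upper bound.

For the lower bound, we follow the counting method of Maiorov (1999). Let $P_1,\dots,P_M$ be an orthonormal basis of the harmonic polynomials of degree at most $n$, with each $P_a$ homogeneous. Then $M=\Theta(n^{d-1})$.

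For $N=\sum_ig_i(w_i\cdot x)$, regard the numbers $\langle g_i,G_j\rangle_\varrho$ with $j\le n$, and the first $n$ powers of each coordinate of each $w_i$, as independent variables. There are $O(mn)$ of them. By (2.2), each $\langle N,P_a\rangle$ is a polynomial of degree at most $d+1$ in these variables.

Take $n=\lceil Cm^{1/(d-2)}\rceil$ with $C$ large. The number of variables is then a small fraction of $M$, so Lemma 2.2 applies. It gives $u=\sum_ay_aP_a$ with $\|u-N\|^2\ge M/4$ for every $N\in\mathcal R_m(\infty)$.

A homogeneous harmonic polynomial $P$ of degree $j$ satisfies $\|\nabla P\|^2=j(2j+d)\|P\|^2$ by Green's formula. Its derivatives are again homogeneous and harmonic. Orthogonality, iteration and interpolation give $\|u\|_{H^r}\le Cn^r\sqrt M$. Normalizing $u$ completes the proof. ∎

Theorem 4.3 shows that harmonicity lowers the effective dimension of ridge approximation by exactly one. By Theorem 3.3(b), none of this gain in the exponent is available with polynomially bounded profiles.

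## 5 Conclusion

We have determined when two-layer networks benefit from the fact that the target solves Laplace's equation. ReLU$^k$ networks gain nothing in the exponent, whatever their weights. Tanh networks and, for $d\ge3$, ridge sums gain exactly one dimension, but any gain requires weights exponential in a power of the width.

One limitation is that the logarithmic factors in Theorem 3.3 have not been optimized. As a result, the exact trade-off between width and weights remains open when $\log B$ is a small power of $m$. Another is that the results concern the Laplacian on a ball, with constants that depend on the dimension. General domains and operators with variable coefficients are left for future work.

## Appendix A. Technical proofs for lemmas

### A.1 Proof of Lemma 2.4

Put $\varsigma(z)=z^k\operatorname{sgn}(z)/(2\,k!)$, so that $\varsigma^{(k+1)}$ is the Dirac mass. On $\mathbb B$, the network $N$ is a polynomial of degree at most $k$ plus

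$$\int\varsigma(w\cdot x-b)\,d\mu(w,b).$$

Here $\mu$ is a signed measure with at most $2m$ atoms in $\mathbb S\times(-1,1)$. We symmetrize it so that $(w,b)\mapsto(-w,-b)$ multiplies $\mu$ by $(-1)^{k+1}$.

*Step 1: high-degree coefficients.* Let $Y\in\mathcal Y_l$ have norm $1$, and put $l'=\max(l,k+1)$. The function

$$S_Y(z)=\int Y(w)\varsigma(z-b)\,d\mu(w,b)$$

has parity $(-1)^l$. For $j\ge l'$ of the same parity as $l$, formula (2.2) with $P=\mathcal J_j^{-1}Y$ gives $|\langle S_Y,G_j\rangle_\varrho|\le\sqrt{D_j}$. For the other parity, this coefficient is zero.

The Gegenbauer coefficients of a smooth function decay faster than any power, by the Gegenbauer differential equation. Hence, for a fixed $J_0$,

$$|\langle S_Y,f\rangle_\varrho|\le C\|f\|_{C^{J_0}}\tag{A.1}$$

whenever $f$ is smooth and $\varrho$-orthogonal to all polynomials of degree less than $l'$.

*Step 2: a weak bound on $\mu$.* Let $q$ be smooth and supported in $[-1+\delta,1-\delta]$. Let $Z$ consist of $\pm1$ and the $b$-coordinates of the atoms, and put $\eta=1/(24ml'^2)$. Choose a smooth $0\le\chi\le1$ that vanishes within distance $\eta$ of $Z$, equals $1$ beyond distance $3\eta$, and satisfies $\|\chi\|_{C^j}\le C_j\eta^{-j}$.

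A polynomial $\pi$ of degree less than $l'$ satisfies $\|\pi\|_\infty^2\le\frac12l'^2\int_{-1}^1\pi^2$, by its Legendre expansion. The set $\{\chi\ne1\}$ has length at most $l'^{-2}$, so $\int\chi\pi^2\ge\frac12\int\pi^2$. We can therefore choose such a $\pi$, with $\|\pi\|_{L^2}\le2\|q\|_{L^2}$, for which $\tilde q=q-\chi\pi$ has zero moments of all orders less than $l'$.

Since $\tilde q=q$ on $Z$, integration by parts gives

$$\int Y(w)q(b)\,d\mu=(-1)^{k+1}\big\langle S_Y,\tilde q^{(k+1)}/\varrho\big\rangle_\varrho.$$

The function $\tilde q^{(k+1)}/\varrho$ has the orthogonality required in (A.1), and it vanishes within distance $\min(\eta,\delta)$ of $\pm1$. Markov's inequality bounds the derivatives of $\pi$. Thus

$$\Big|\int Y(w)q(b)\,d\mu\Big|\le(ml'/\delta)^C\|q\|_{C^{J_0+k+1}}.$$

Multiply $\mu$ by a smooth cutoff in $b$ that equals $1$ for $|b|\le1-2\delta$ and vanishes for $|b|\ge1-\delta$. Call the result $\mu'$. Expanding a smooth function $\varphi(w,b)$ in spherical harmonics and summing the last estimate, we obtain, for a fixed $J_1$,

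$$\Big|\int\varphi\,d\mu'\Big|\le(m/\delta)^C\|\varphi\|_{C^{J_1}}.\tag{A.2}$$

*Step 3: moving the atoms to a grid.* On $(1-2\delta)\mathbb B$, we have $N=\pi_0+\int\varsigma(w\cdot x-b)\,d\mu'$ for a polynomial $\pi_0$ of degree at most $k$. For a smooth $\phi$ supported in this ball, put

$$\varphi(w,b)=\int\varsigma(w\cdot x-b)\phi(x)\,dx.$$

Local affine changes of variables give $\|\varphi\|_{C^j}\le C_j\|\phi\|_{C^j}$ on $\{1/2\le|w|\le2,\ |b|\le2\}$. Test the representation of $N$ against finitely many fixed functions supported in $\frac12\mathbb B$. By (A.2), the coefficients of $\pi_0$ are at most $(m/\delta)^C$.

Fix $\Phi\in C_c^\infty(\mathbb R^{d+1})$ such that the quasi-interpolant

$$\mathcal Q\varphi=\sum_{z\in\epsilon\mathbb Z^{d+1}}\varphi(z)\,\Phi\big((\cdot-z)/\epsilon\big)$$

reproduces polynomials of degree at most $J_1$. Such a kernel is obtained by convolving a spline quasi-interpolation kernel with a mollifier having vanishing moments. Taylor's formula gives $\|\varphi-\mathcal Q\varphi\|_{C^{J_1}}\le C\epsilon\|\varphi\|_{C^{J_1+1}}$ near $\mathbb S\times[-1,1]$.

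Define $\mu''$ by $\int\varphi\,d\mu''=\int\mathcal Q\varphi\,d\mu'$. It has $O(m)$ atoms, and by (A.2) each has mass at most $C\epsilon^{-J_1}(m/\delta)^C$ in absolute value. Put

$$N'=\pi_0+\int\varsigma(w\cdot x-b)\,d\mu''.$$

Each atom is a combination of two ReLU$^k$ neurons, and $\pi_0$ is a combination of finitely many fixed neurons on $\mathbb B$. Finally, (A.2) gives

$$\Big|\int(N-N')\phi\Big|\le C\epsilon(m/\delta)^C\|\phi\|_{C^{J_1+1}}.$$

Taking $\epsilon$ to be a sufficiently high fixed power of $\delta/m$ proves the lemma. ∎

### A.2 Proof of Lemma 3.1

(a) Let $0\le t\le T$. On the support of $\psi_t$, we have $|x''|\le1$ and

$$(At+1)/2\le x_d\le At+2\le n/(32L^2).$$

Applying (2.1) to the integral over $\tau$ gives

$$|\psi_t(x)|\le C\exp\Big(-c\sqrt{|x_1|/(1+x_d)}\Big).$$

Hence the region $|x_1|>Lx_d$ contributes negligibly to both norms.

If $|x_1|\le Lx_d$, then $|x'|\le2Lx_d\le n/(16L)$. Since $|\nabla\gamma|\le1/(4L)$ on the ball of radius $n/(8L)$, we get $\gamma(p'+x')\le p_d+x_d/2$. Thus $p+x$ lies at a height $\eta\in[x_d/2,2x_d]$ above the graph of $\gamma$. It follows that $|p+x-ne_d|^2\le n^2-\eta n$. The distance of $p+x$ from $\Omega^c$ is therefore at least $\eta/2\ge(At+1)/8$.

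(b) Define $\psi_t^{[j]}$ by replacing the first factor $\beta(\tau)$ in $\psi_t$ with $(i\tau)^{-j}\beta(\tau)$. Then $\psi_t=\partial_1^j\psi_t^{[j]}$. After integration by parts, it suffices to bound the absolute row sums of the Gram matrix of the functions $\psi_t^{[j]}(\cdot-p)$.

The entry for $(t,p)$ and $(t',q)$ vanishes unless $p''=q''$. In that case, put $z=q-p$ and note that $|z_d|\le|z_1|/L$. Let $\beta_2$ be the autocorrelation of $\beta$, which is a bump supported in $[-1,1]$. By Plancherel's theorem in $x_1$, the entry is a fixed constant times

$$\int\tau^{-2j-1}\beta(\tau)^2e^{i\tau z_1}\beta_2\big(\tau z_d+A(t'-t)\big)\,d\tau.$$

For fixed $t$, $p$ and $q$, this is nonzero for at most $|z_d|+3$ values of $t'$. By (2.1), its modulus is at most $C\exp\big(-c\sqrt{|z_1|/(1+|z_d|)}\big)$.

The entries with $|z_1|\le L$ contribute at most $C\sum_{a\in\mathbb Z}e^{-c\sqrt{|a|}}\le C$ to a row sum. The other entries contribute at most $Cn^2e^{-c\sqrt L}$, which is negligible. These bounds are independent of $A$. ∎
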